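# The exact convergence region of the self-adaptive inertial projected reflected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu and Shehu proved that their self-adaptive inertial projected reflected gradient method converges weakly for monotone Lipschitz variational inequalities when the inertial factor $\theta\ge0$ and the step size parameter $\mu>0$ satisfy $(4+2\sqrt2)\mu<1-7\theta$. We show that the same algorithm converges on all such problems if and only if $(4+2\sqrt2)\mu<(1-3\theta)(1+\theta)$. This is one case of an exact criterion for a family of methods with extrapolation parameter $\delta\ge1$, in which every $\theta<1$ is admissible for suitable $\delta$ and $\mu$. If the feasible set is bounded or the operator grows at most linearly, it suffices that the operator be Lipschitz on bounded sets, or merely continuous in finite dimensions. In the first case a local error bound gives linear convergence throughout the parameter region. We apply the results to optimal control.

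**Keywords:** variational inequalities; reflected gradient method; inertia; self-adaptive step sizes; weak convergence; linear convergence

**2020 MSC:** 47H05; 47J20; 47J25; 65K15; 90C25

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $\mathcal C\subset\mathbb H$ is nonempty, closed and convex, and $\mathcal A:\mathbb H\to\mathbb H$. We study the variational inequality problem (VIP)

$$\text{find } x^*\in\mathcal C\ \text{ with }\ \langle\mathcal Ax^*,x-x^*\rangle\ge0\quad\forall x\in\mathcal C,\tag{1}$$

and write $S$ for its solution set.

**Assumption 1.1.**

(a) $\mathcal A$ is monotone and continuous, and $S\ne\emptyset$.

(b) $\mathcal A$ is Lipschitz continuous on bounded sets, or $\dim\mathbb H<\infty$.

(c) $\mathcal C$ is bounded, or $\|\mathcal Ax\|\le M(1+\|x\|)$ for some $M$ and all $x\in\mathbb H$.

Every solvable problem with a monotone Lipschitz operator satisfies this assumption.

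The methods of Korpelevich [7] and Popov [13] project twice in each iteration. Malitsky [10] showed that one projection and one operator value are enough. His projected reflected gradient method

$$x_{n+1}=P_{\mathcal C}\big(x_n-\lambda\mathcal A(2x_n-x_{n-1})\big)\tag{2}$$

converges weakly for monotone $L$-Lipschitz $\mathcal A$ when $0<\lambda L<\sqrt2-1$. Several later methods have the form

$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\\ y_n=x_n+\delta(x_n-x_{n-1}),\\ x_{n+1}=P_{\mathcal C}(w_n-\lambda_n\mathcal Ay_n),\end{cases}\tag{3}$$

with self-adaptive $\lambda_n$. For $\theta=0$, Yang and Liu [20] treated $\delta>1$, and Thong et al. [17] treated $\delta>\frac12$; see also [4]. Dong et al. [5] introduced inertia for $\delta>1$ under the condition $\theta<\frac{\delta(\delta-1)}{3\delta^2-1}$, which forces $\theta<\frac13$.

The work closest to ours is that of Izuchukwu and Shehu [6]. They took $\delta=1$ and a step size rule with a parameter $\mu$, recalled in Section 3. For monotone Lipschitz $\mathcal A$ they proved weak convergence [6, Theorem 4.4] when

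$$0\le\theta<\tfrac17,\qquad 0<\mu<\frac{1-7\theta}{4+2\sqrt2}.\tag{4}$$

Their linear rate [6, Theorem 5.3] requires strong monotonicity and a further bound on $\theta$ that involves the constants of $\mathcal A$. They also asked for modifications that allow $\theta=1$.

Recent sharpness results concern constant steps. Shehu [15] obtained the threshold $\lambda L=1/\sqrt3$ for (2) on unconstrained affine problems, and showed in [16] that the bound $\lambda L<\frac12$ for the forward-reflected-backward method of Malitsky and Tam [11] is sharp. For (2) with constraints, the range $\lambda L<\frac12$ is reported in [3]. Ou et al. [12] found the exact range of the reflection coefficient in the forward-reflected-backward method, and gave an adaptive version for locally Lipschitz operators. Self-adaptive steps for non-Lipschitz operators are studied, for another projection method, in [19]. These results do not cover (3) with $\theta>0$, and they leave the following question open.

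**Question.** Exactly which parameters make the self-adaptive method (3) converge on every monotone Lipschitz problem?

We answer it for Algorithm 1 below, which is the algorithm of [6] when $\delta=1$. Our contributions are as follows.

- For $\delta\ge1$, $\theta\ge0$ and $\mu>0$, Algorithm 1 converges weakly on every solvable monotone Lipschitz problem if and only if
$$\mu<\bar\mu:=\frac{(1+\theta)\big(2\delta-1-(2\delta+1)\theta\big)}{(4+2\sqrt2)\,\delta^2}\tag{5}$$
(Theorems 4.4 and 4.5). For the unmodified algorithm of [6], condition (4) is thus replaced by the exact condition
$$0\le\theta<\tfrac13,\qquad 0<\mu<\frac{(1-3\theta)(1+\theta)}{4+2\sqrt2}.$$
The two bounds on $\mu$ agree at $\theta=0$. At the value $\theta=0.99/7$ used in the experiments of [6], the new bound is more than 65 times larger.
- The inertial factor can be any $\theta<\frac{2\delta-1}{2\delta+1}$, so every $\theta<1$ is admissible for large $\delta$. No choice of step sizes in (3) can extend this range.
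- Under (5), convergence requires only Assumption 1.1. Linear growth in (c) cannot be replaced by any higher power (Example 4.6).
- If in addition $\mathcal A$ is Lipschitz on bounded sets and a local error bound holds, convergence is R-linear in the whole region (5) (Theorem 5.1).

Section 2 collects standard facts, and Section 3 states the method. Sections 4 and 5 treat weak and linear convergence. Section 6 gives the application to optimal control, and Section 7 concludes.

## 2. Preliminaries

The operator $\mathcal A$ is *monotone* if $\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge0$ for all $x,y$. It is *$\sigma$-strongly monotone*, with $\sigma>0$, if this inner product is at least $\sigma\|x-y\|^2$. The projection $P_{\mathcal C}$ is nonexpansive, and for $z\in\mathcal C$,

$$z=P_{\mathcal C}x\iff\langle x-z,y-z\rangle\le0\quad\forall y\in\mathcal C.\tag{6}$$

The next two lemmas are classical; see [2].

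**Lemma 2.1 (Minty).** *Let $\mathcal A$ be monotone and continuous. A point $z\in\mathcal C$ lies in $S$ if and only if $\langle\mathcal Ax,x-z\rangle\ge0$ for all $x\in\mathcal C$. In particular, $S$ is closed and convex.*

**Lemma 2.2 (Opial).** *Let $S\neq\emptyset$. If $\lim\|x_n-z\|$ exists for each $z\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

The letter $K$ denotes positive constants that do not depend on $n$ and may change from line to line.

## 3. Proposed method

### 3.1. The underlying dynamical system

Iteration (3) arises from

$$\dot x+x=P_{\mathcal C}\big(x+\theta\dot x-\lambda\mathcal A(x+\delta\dot x)\big)$$

by using a forward difference on the left and backward differences on the right. The case $\delta=1$ appears in [6]. Inertia and extrapolation compete with each other, and their balance turns out to be measured by

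$$\kappa:=2\delta-1-(2\delta+1)\theta.$$

### 3.2. The discrete method

We write

$$d_n:=x_n-x_{n-1},\qquad e_n:=x_{n+1}-y_n=d_{n+1}-\delta d_n,\qquad p_n:=x_{n+1}-w_n=d_{n+1}-\theta d_n.$$

**Algorithm 1.**

1. Choose $x_{-1},x_0\in\mathcal C$, $\lambda_0\ge\lambda_1>0$, $\delta\ge1$, $\theta\ge0$ and $\mu>0$. Put $s:=\kappa/\delta$ and $\chi:=\frac12(\delta-1)(\delta+\max\{s,0\})$.
2. For $n\ge0$, compute $x_{n+1}$ by (3).
3. For $n\ge1$, put $\eta_n:=\langle\mathcal Ay_n-\mathcal Ay_{n-1},y_n-x_{n+1}\rangle$ and
$$\lambda_{n+1}:=\begin{cases}\min\{\lambda_n,\ \mu\rho_n/\eta_n\},&\eta_n>0,\\ \lambda_n,&\eta_n\le0,\end{cases}$$
where
$$\rho_n:=\sqrt2\|d_n-d_{n-1}\|^2+2\|d_{n+1}-d_n\|^2+(2+\sqrt2)\big[(1+\chi)\|d_n\|^2+\chi\|d_{n-1}\|^2\big].$$

**Remark 3.1.** If $\delta=1$, then $\chi=0$ and
$$\rho_n=\sqrt2\|y_{n-1}-x_n\|^2+(2+\sqrt2)\|x_n-y_n\|^2+2\|x_{n+1}-y_n\|^2.$$
We then have [6, Algorithm 1] without its stopping test. Allowing any $\lambda_1\in(0,\lambda_0]$ covers every convention for $y_{-1}$. The weight $\chi$ for $\delta>1$ is introduced here.

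**Lemma 3.2.** *For $n\ge1$,*

$$\|d_{n+1}\|^2+\|d_n\|^2+\|d_{n-1}\|^2\le2\rho_n,\qquad\|y_n-y_{n-1}\|^2\le3\rho_n,\qquad\|e_n\|^2\le\tfrac43\rho_n.\tag{7}$$

*The step sizes are positive and nonincreasing, and $\lambda_{n+1}\eta_n\le\mu\rho_n$. If $\mathcal A$ is $L$-Lipschitz on a set containing all $y_n$, then $\lambda_n\ge\min\{\lambda_1,\mu/(2L)\}$.*

*Proof.* The first bound follows from $\|d_{n\pm1}\|^2\le2\|d_{n\pm1}-d_n\|^2+2\|d_n\|^2$. For the other two, note that $\chi\ge\frac12(\delta-1)^2$ and

$$\|y_n-y_{n-1}\|\le\|d_n-d_{n-1}\|+\|d_n\|+(\delta-1)(\|d_n\|+\|d_{n-1}\|),$$
$$\|e_n\|\le\|d_{n+1}-d_n\|+(\delta-1)\|d_n\|.$$

The Cauchy–Schwarz inequality gives the constants $\frac1{\sqrt2}+\frac5{2+\sqrt2}<3$ and $\frac12+\frac2{2+\sqrt2}<\frac43$.

If $\eta_n>0$, then $e_n\ne0$, so $\rho_n>0$ and the step stays positive. In the Lipschitz case, (7) gives $\eta_n\le2L\rho_n$. The remaining claims follow from Step 3. ∎

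## 4. Weak convergence results

In Lemmas 4.1–4.3 we assume $\kappa>0$, so that $\theta<1$. Put

$$t:=1-\theta,\qquad q:=\frac{1+\theta}\delta,\qquad b:=qs=(4+2\sqrt2)\bar\mu,\qquad\omega:=\sqrt2-1.$$

Then $s,q>0$ and $s+q=2t$, so $s<2$ and $b\le t^2$. Define $\gamma$ by

$$\gamma\delta:=1+\theta(\delta-3+2s)-b=(1-q)^2+\theta(\delta+1-4\theta),\tag{8}$$

where the second expression comes from substituting $s=2t-q$. Finally, let

$$a_1:=t-b(1-\omega),\qquad a_2:=a_1+\theta s,\qquad a_3:=\theta+\gamma\theta(1+2\delta)+b(\omega+\chi).$$

Since $q(1+2\chi)=q+(1+\theta)(\delta+s-1)-b$, equation (8) gives $(1+\gamma)\delta-q(1+2\chi)-\theta s=2t-q-s=0$. Multiplying by $s$, we obtain

$$(1+\gamma)\kappa=b(1+2\chi)+\theta s^2.\tag{9}$$

**Lemma 4.1.**

(i) *We have $0\le\gamma<\frac\delta{1+\delta}$, and $\gamma>0$ if $\theta>0$.*

(ii) *We have $a_1>0$, and $\Gamma:=\max\{a_2^2/a_1-a_3,\,0\}$ satisfies $4\Gamma<(1+\gamma)(1-\theta)$.*

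*Proof.* (i) From $\theta<\frac{2\delta-1}{2\delta+1}$ we get
$$\delta+1-4\theta>\frac{2\delta^2-5\delta+5}{2\delta+1}>0.$$
The lower bounds now follow from (8).

For the upper bound, first let $\delta\ge3$. Since $2\theta s\le4\theta(1-\theta)\le1$,
$$\gamma\delta\le1+(\delta-3)+1<\frac{\delta^2}{1+\delta}.$$

Next let $1\le\delta\le3$. Then $\frac1\delta\le q<\frac4{2\delta+1}\le\frac43$, so

$$(1-q)^2\le\max\Big\{\frac19,\frac{(\delta-1)^2}{\delta^2}\Big\}\le\frac19+\frac{\delta-1}4.$$

Also,
$$\theta(\delta+1-4\theta)\le\frac{(\delta+1)^2}{16}\le\frac14+\frac{3(\delta-1)}8.$$
Adding these bounds gives $\gamma\delta<\frac12+\frac34(\delta-1)\le\frac{\delta^2}{1+\delta}$.

(ii) We have $a_1>t-t^2=\theta t\ge0$. Using (8), then (9), and then $q=2t-s$,

$$\begin{aligned}a_1+2\theta s-a_3&=\gamma\kappa-b\chi-(\gamma+\theta)(\delta-1)\\&=s(q+\theta s-\delta)+b\chi-(\gamma+\theta)(\delta-1)\\&=ts(1-s)-\theta s+b\chi-(s+\gamma+\theta)(\delta-1).\end{aligned}$$

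Therefore

$$\frac{a_2^2}{a_1}-a_3=ts(1-s)+\Big(\frac{\theta^2s^2}{a_1}-\theta s\Big)+b\chi-(s+\gamma+\theta)(\delta-1).$$

Since $b\le t$, we have $b\chi=\frac12s(\delta-1)(1+\theta+b)\le s(\delta-1)$. Since $a_1>\theta t$, $q/t\ge1/\delta$ and $s\le2-1/\delta\le\delta$, we also have

$$\frac{\theta^2s^2}{a_1}-\theta s\le\theta s\Big(\frac st-1\Big)=\theta s\Big(1-\frac qt\Big)\le\theta s\,\frac{\delta-1}\delta\le\theta(\delta-1).$$

Hence $a_2^2/a_1-a_3\le ts(1-s)\le t/4$. If $\theta>0$, the claim follows because $\gamma>0$. If $\theta=0$, then $s\ge1$ and $\Gamma=0$. ∎

For a point $x^*\in\mathbb H$, put

$$h_n:=\|x_n-x^*\|^2,\qquad W_n:=h_n-\theta h_{n-1},\qquad\pi_n:=\langle p_n,y_n-x^*\rangle.$$

The quantity $W_n$ goes back to Alvarez and Attouch [1]. For any values of the parameters,

$$2\pi_n=W_{n+1}-W_n-\|d_{n+1}\|^2+2\delta\langle d_{n+1},d_n\rangle-\theta(1+2\delta)\|d_n\|^2.\tag{10}$$

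This follows from $2\langle d_{n+1},x_n-x^*\rangle=h_{n+1}-h_n-\|d_{n+1}\|^2$ and $2\langle d_n,x_n-x^*\rangle=h_n-h_{n-1}+\|d_n\|^2$. Define

$$V_n:=W_n+\gamma W_{n-1}+a_1\|d_n\|^2-2a_2\langle d_n,d_{n-1}\rangle+a_3\|d_{n-1}\|^2.$$

**Lemma 4.2.** *For every sequence $\{x_n\}_{n\ge-1}$ in $\mathbb H$, with $w_n,y_n$ as in (3), and every $n\ge1$,*

$$2\pi_n+2\gamma\pi_{n-1}+2\langle p_n-p_{n-1},e_n\rangle-2\bar\mu\rho_n=V_{n+1}-V_n+\theta\|d_{n+1}-(2-s)d_n+d_{n-1}\|^2.\tag{11}$$

*Moreover, there are constants $c\ge0$ and $\nu\in[0,1)$ such that $Z_n:=h_n+ch_{n-1}$ satisfies*

$$V_n\ge Z_n-\nu Z_{n-1}.\tag{12}$$

*Proof.* We use (10) at $n$ and $n-1$, together with

$$\langle p_n-p_{n-1},e_n\rangle=\langle d_{n+1}-(1+\theta)d_n+\theta d_{n-1},\,d_{n+1}-\delta d_n\rangle,$$
$$2\bar\mu\rho_n=b\big[\omega\|d_n-d_{n-1}\|^2+(1-\omega)\|d_{n+1}-d_n\|^2+(1+\chi)\|d_n\|^2+\chi\|d_{n-1}\|^2\big].$$

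From the left side of (11), subtract the last term on the right and also $W_{n+1}-W_n+\gamma(W_n-W_{n-1})$. What remains is a quadratic form in $d_{n+1},d_n,d_{n-1}$ with the following coefficients.

| Term | Coefficient |
|---|---|
| $\lVert d_{n+1}\rVert^2$ | $-1+2-b(1-\omega)-\theta=a_1$ |
| $2\langle d_{n+1},d_n\rangle$ | $\delta-(1+\theta+\delta)+b(1-\omega)+\theta(2-s)=-a_2$ |
| $2\langle d_{n+1},d_{n-1}\rangle$ | $\theta-\theta=0$ |
| $2\langle d_n,d_{n-1}\rangle$ | $\gamma\delta-\theta\delta+b\omega+\theta(2-s)=a_2$, by (8) |
| $\lVert d_{n-1}\rVert^2$ | $-\gamma\theta(1+2\delta)-b(\omega+\chi)-\theta=-a_3$ |

When the three arguments equal one unit vector, the form takes the value $(1+\gamma)\kappa-b(1+2\chi)-\theta s^2$, which is zero by (9). The coefficient of $\|d_n\|^2$ must therefore be $a_3-a_1$. This proves (11).

Completing the square in $d_n$ and using $\|d_{n-1}\|^2\le2h_{n-1}+2h_{n-2}$, we get

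$$V_n\ge h_n+(\gamma-\theta-2\Gamma)h_{n-1}-(\gamma\theta+2\Gamma)h_{n-2}.$$

The polynomial $X^2+(\gamma-\theta-2\Gamma)X-(\gamma\theta+2\Gamma)$ is nonpositive at $0$. By Lemma 4.1(ii), it is positive at $1$. It thus equals $(X+c)(X-\nu)$ with $c\ge0$ and $0\le\nu<1$, which gives (12). ∎

The proofs in [6, 10] test the projection that defines $x_n$ against $x_{n+1}$ and $x_{n-1}$. We also test it against $x_{n-2}$. Combining such inequalities over several time lags is the idea behind Zames–Falb multipliers; see [8].

**Lemma 4.3.** *Let Assumption 1.1(a) hold, let $\{x_n\}$ be generated by Algorithm 1, and let $x^*\in S$. Put*

$$\varphi_n:=2\lambda_n\langle\mathcal Ax^*,x_n-x^*\rangle\ge0,\qquad E_n:=V_n+\delta(\varphi_{n-1}+\gamma\varphi_{n-2}).$$

*Then, for $n\ge2$ and every $r\ge\gamma(1+\delta)/\delta$,*

$$E_{n+1}+2(\bar\mu-\mu)\rho_n+\varphi_n\le E_n+2\langle g_n(r),e_n\rangle,\tag{13}$$

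*where*
$$g_n(r):=(r-1)p_{n-1}-(\lambda_n-\lambda_{n+1})\mathcal Ay_n+(r\lambda_{n-1}-\lambda_{n+1})\mathcal Ay_{n-1}.$$

*Proof.* Let $u_{n+1}:=-p_n-\lambda_n\mathcal Ay_n$. By (6),

$$\langle u_{n+1},x-x_{n+1}\rangle\le0\quad\forall x\in\mathcal C.\tag{14}$$

Monotonicity and $\lambda_n\le\lambda_{n-1}$ give

$$2\lambda_n\langle\mathcal Ay_n,y_n-x^*\rangle\ge2\lambda_n\langle\mathcal Ax^*,y_n-x^*\rangle\ge(1+\delta)\varphi_n-\delta\varphi_{n-1}.$$

We also have
$$\pi_n=-\lambda_n\langle\mathcal Ay_n,y_n-x^*\rangle+\langle u_{n+1},x^*-x_{n+1}\rangle+\langle u_{n+1},e_n\rangle.$$
With (14), it follows that

$$2\pi_n+\varphi_n+\delta(\varphi_n-\varphi_{n-1})\le2\langle u_{n+1},e_n\rangle.\tag{15}$$

Next,

$$re_n+\gamma e_{n-1}=r(x_{n+1}-x_n)+(r\delta-\gamma-\gamma\delta)(x_{n-1}-x_n)+\gamma\delta(x_{n-2}-x_n),$$

and the three coefficients are nonnegative. Hence $\langle u_n,re_n+\gamma e_{n-1}\rangle\le0$ by (14), and

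$$\begin{aligned}\langle u_{n+1},e_n\rangle+\gamma\langle u_n,e_{n-1}\rangle&\le\langle u_{n+1}-ru_n,e_n\rangle\\&=-\langle p_n-p_{n-1},e_n\rangle+\lambda_{n+1}\eta_n+\langle g_n(r),e_n\rangle.\end{aligned}$$

Add (15) at $n$ to $\gamma$ times (15) at $n-1$. Insert the last estimate and $\lambda_{n+1}\eta_n\le\mu\rho_n$, and then apply (11). Dropping $\gamma\varphi_{n-1}$ and the square in (11), both nonnegative, gives (13). ∎

**Theorem 4.4.** *Let Assumption 1.1 hold, and let $\delta\ge1$, $\theta\ge0$ and $0<\mu<\bar\mu$. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S$, and $\sum_n\rho_n<\infty$.*

*Proof.* Since $\bar\mu>0$, we have $\kappa>0$. Fix $x^*\in S$.

*Step 1: boundedness.* By Lemma 4.1(i), we may take $r=1$ in (13). The numbers $\varepsilon_n:=\lambda_{n-1}-\lambda_{n+1}$ are nonnegative and summable, and
$$\|g_n(1)\|\le\varepsilon_n(\|\mathcal Ay_n\|+\|\mathcal Ay_{n-1}\|).$$

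By Assumption 1.1(a) and (b), $\mathcal A$ is bounded on bounded sets. So $\|\mathcal Ay_n\|\le K(1+\|y_n\|)$ under either alternative in (c). Put $M_n:=\max\{Z_0,\dots,Z_n\}$. Since $h_j\le Z_j$, (13) gives

$$E_{n+1}+2(\bar\mu-\mu)\rho_n+\varphi_n\le E_n+K\varepsilon_n(1+M_{n+1}),\qquad n\ge2.\tag{16}$$

Choose $N\ge2$ with $K\sum_{j\ge N}\varepsilon_j\le\frac{1-\nu}2$. For $n>N$, summing (16) and using (12) yields

$$Z_n-\nu Z_{n-1}\le E_n\le E_N+\tfrac{1-\nu}2(1+M_n).$$

Whenever $Z_n=M_n$, the left side is at least $(1-\nu)M_n$, so $M_n\le1+2E_N/(1-\nu)$. At all other indices $M_n=M_{n-1}$. Hence $\{M_n\}$ is bounded, and so are $\{x_n\}$, $\{y_n\}$ and $\{\mathcal Ay_n\}$.

*Step 2: convergence of distances.* The last term in (16) is now summable, and $\{E_n\}$ is bounded below by (12). Therefore $\{E_n\}$ converges and $\sum(\rho_n+\varphi_n)<\infty$. By (7), $d_n\to0$, and hence $h_n-h_{n-1}\to0$. It follows that

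$$E_n-(1+\gamma)(1-\theta)h_n\to0.\tag{17}$$

Thus $\lim\|x_n-x^*\|$ exists for every $x^*\in S$.

*Step 3: cluster points.* For $x\in\mathcal C$, (14) and monotonicity give

$$0\le\lambda_n^{-1}\langle p_n,x-x_{n+1}\rangle+\langle\mathcal Ax,x-y_n\rangle-\langle\mathcal Ay_n,e_n\rangle.$$

Here $e_n\to0$ and $y_n-x_n\to0$. By Lemma 2.1,

$$x_{n_k}\rightharpoonup z\ \text{ and }\ p_{n_k}/\lambda_{n_k}\to0\quad\Longrightarrow\quad z\in S.\tag{18}$$

If $\lim\lambda_n>0$, then $p_n/\lambda_n\to0$, and Lemma 2.2 completes the proof. By Lemma 3.2, this case always occurs when $\mathcal A$ is Lipschitz on bounded sets.

It remains to treat $\dim\mathbb H<\infty$ with $\lambda_n\to0$. Then $\lambda_{n+1}<\lambda_n$ for infinitely many $n$. At these indices,

$$0<\mu\rho_n=\lambda_{n+1}\eta_n\le\lambda_n\|\mathcal Ay_n-\mathcal Ay_{n-1}\|\sqrt{4\rho_n/3}.$$

Along them we obtain

$$\|p_n\|/\lambda_n\le K\sqrt{\rho_n}/\lambda_n\le K\|\mathcal Ay_n-\mathcal Ay_{n-1}\|\to0,$$

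because $\mathcal A$ is uniformly continuous on bounded sets. By compactness and (18), a subsequence of $\{x_n\}$ converges to some $z\in S$. Step 2 then gives $x_n\to z$. ∎

We now show that (5) is necessary, including on its boundary. Planar rotations are the customary test problems for this purpose; compare [11, 12, 15, 16]. We identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 4.5.** *Let $\mathbb H=\mathcal C=\mathbb R^2$, $\delta\ge1$ and $\theta\ge0$.*

(i) *Let $\theta\ge\frac{2\delta-1}{2\delta+1}$ and $\mathcal Ax=ix$, so that $S=\{0\}$. If $x_{-1}=0\ne x_0$, then iteration (3) does not converge to $0$, whatever the step sizes.*

(ii) *Let $\theta<\frac{2\delta-1}{2\delta+1}$ and $\mu\ge\bar\mu$. There are a skew linear operator $\mathcal A$ with $S=\{0\}$ and initial data for which Algorithm 1 does not converge.*

*Proof.* Take $x^*=0$ and $U_n:=W_n+(\delta-1)\|d_n\|^2$. Then (10) reads

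$$2\pi_n=U_{n+1}-U_n+\kappa\|d_n\|^2-\delta\|d_{n+1}-d_n\|^2.\tag{19}$$

(i) Here $\kappa\le0$ and $\pi_n=-\lambda_n\langle\mathcal Ay_n,y_n\rangle=0$. So $U_n\ge U_0=\delta\|x_0\|^2>0$ for all $n$, which excludes $x_n\to0$.

(ii) Since $0<s<2$, there is $\zeta\ne1$ with $|\zeta|=1$ and $\zeta+\bar\zeta=2-s$. Consider the divergent sequence $x_n=\zeta^n$. It satisfies

$$\|d_n\|^2=s,\qquad\|d_{n+1}-d_n\|^2=s^2,\qquad d_{n+1}-(2-s)d_n+d_{n-1}=0,$$

and $U_n$ and $V_n$ are constant. By (19), $2\pi_n=\kappa s-\delta s^2=0$. Moreover, $p_n=-ay_n$ with

$$a:=-\frac{(\zeta-1)(\zeta-\theta)}{(1+\delta)\zeta-\delta}\ne0.$$

As $\pi_n=-\operatorname{Re}(a)\|y_n\|^2$ and $y_n\ne0$, the number $a$ is purely imaginary. Thus $\mathcal Ax:=ax$ is skew, $S=\{0\}$, and $\{x_n\}$ satisfies (3) with $\lambda_n\equiv1$.

Finally, (11) gives
$$\eta_n=\langle p_n-p_{n-1},e_n\rangle=\bar\mu\rho_n\le\mu\rho_n.$$
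So Algorithm 1, started from $x_{-1}=\zeta^{-1}$, $x_0=1$ and $\lambda_0=\lambda_1=1$, never reduces its step and generates this sequence. ∎

Theorems 4.4 and 4.5 together prove the equivalence announced in (5). The next example shows that the growth exponent in Assumption 1.1(c) is also optimal.

**Example 4.6.** Let $\mathbb H=\mathcal C=\mathbb R$ and $\mathcal Ax=|x|^\alpha x$ with $\alpha>0$, and let (5) hold. Put $m:=\min\{1,\mu/6\}$, and choose $R\ge6$ with $m(R/2)^\alpha\ge1$. Start from $x_{-1}=0$, $\lambda_1=\lambda_0$ and $\lambda_0|x_0|^\alpha\ge R$. We show by induction that

$$x_nx_{n-1}\le0,\qquad|x_n|\ge|x_{n-1}|,\qquad\lambda_n|x_n|^\alpha\ge R.$$

Suppose this holds up to $n$. Then $y_n$ has the sign of $x_n$, and $\lambda_n|\mathcal Ay_n|\ge R|x_n|\ge2|w_n|$. Hence $x_{n+1}$ has the opposite sign, and

$$|e_n|\ge|x_{n+1}|\ge\tfrac12\lambda_n|\mathcal Ay_n|\ge\tfrac R2|x_n|.$$

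For $n\ge1$ we also have $|y_n|\ge|y_{n-1}|$, so (7) gives
$$\eta_n\le2|\mathcal Ay_n||e_n|\le4|e_n|^2/\lambda_n\le6\rho_n/\lambda_n.$$
Thus $\lambda_{n+1}\ge m\lambda_n$, which is also true for $n=0$. This completes the induction and shows that $|x_n|\to\infty$.

## 5. Linear convergence result

Let $\mathcal R(x):=\|x-P_{\mathcal C}(x-\mathcal Ax)\|$. We use a local error bound of the kind employed by Tseng [18].

**(EB)** For every bounded $B\subset\mathcal C$ there are $\tau,\epsilon>0$ such that $\operatorname{dist}(x,S)\le\tau\mathcal R(x)$ whenever $x\in B$ and $\mathcal R(x)\le\epsilon$.

Condition (EB) holds when $\mathbb H=\mathbb R^m$, $\mathcal C$ is polyhedral, $\mathcal A$ is affine and $S\ne\emptyset$ [9, 14].

It also holds when $\mathcal A$ is $\sigma$-strongly monotone and Lipschitz on bounded sets, and $S=\{x^*\}$. To see this, put $v:=x-P_{\mathcal C}(x-\mathcal Ax)$. Then (1) and (6) give $\langle v-\mathcal Ax+\mathcal Ax^*,x-x^*-v\rangle\ge0$. Hence $\sigma\|x-x^*\|\le(1+L)\|v\|$, where $L$ is a Lipschitz constant on $B\cup\{x^*\}$.

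**Theorem 5.1.** *In the setting of Theorem 4.4, let $\mathcal A$ be Lipschitz on bounded sets. Then $\min_{1\le k\le n}\mathcal R(x_k)=o(n^{-1/2})$. If (EB) also holds, then $\{x_n\}$ converges in norm to a point of $S$ at an R-linear rate.*

*Proof.* Let $L$ be a Lipschitz constant of $\mathcal A$ on a ball containing all $x_n$, $y_n$ and $P_Sx_n$. By Lemma 3.2, $\lim\lambda_n>0$. By (14), $x_n=P_{\mathcal C}(x_n+u_n/\lambda_{n-1})$, so

$$\mathcal R(x_n)\le\|\mathcal Ax_n+u_n/\lambda_{n-1}\|\le L\|e_{n-1}\|+\|p_{n-1}\|/\lambda_{n-1}\le K\sqrt{\rho_{n-1}}.\tag{20}$$

Hence $\sum\mathcal R(x_n)^2<\infty$, which gives the first claim.

Now let $r_n:=\lambda_n/\lambda_{n-1}$, which tends to $1$. By Lemma 4.1(i), $r_n$ is admissible in (13) for large $n$, and

$$g_n(r_n)=(r_n-1)p_{n-1}-(\lambda_n-\lambda_{n+1})(\mathcal Ay_n-\mathcal Ay_{n-1}).$$

By (7), $2\langle g_n(r_n),e_n\rangle\le(\bar\mu-\mu)\rho_n$ for all $n\ge n_0$, where $n_0$ does not depend on $x^*$. Also $\lim E_n\ge0$ by (17). Summing (13), we obtain

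$$(\bar\mu-\mu)T_n\le E_n\quad\text{for all }x^*\in S\text{ and }n\ge n_0,\qquad T_n:=\sum_{j\ge n}\rho_j.\tag{21}$$

Fix a large $n$, take $x^*=P_Sx_n$, and put $\Delta:=(\rho_{n-1}+\rho_{n-2})^{1/2}$. By (EB) and (20), $\|x_n-x^*\|\le K\Delta$. By (7), the vectors $d_{n-3},\dots,d_n$ have norm at most $K\Delta$. Hence $V_n\le K\Delta^2$.

For $j\in\{n-2,n-1\}$, (14) gives $\langle p_{j-1}+\lambda_{j-1}\mathcal Ay_{j-1},x_j-x^*\rangle\le0$. Therefore

$$\varphi_j\le2\lambda_{j-1}\langle\mathcal Ax^*,x_j-x^*\rangle\le2\big(\|p_{j-1}\|+\lambda_0L\|y_{j-1}-x^*\|\big)\|x_j-x^*\|\le K\Delta^2.$$

Thus $E_n\le K\Delta^2$, and (21) becomes $T_n\le K(T_{n-2}-T_n)$. That is, $T_n\le\frac K{1+K}T_{n-2}$.

It follows that $\|d_n\|$ is bounded by a geometrically decaying sequence, and so is $\sum_{j>n}\|d_j\|$. Hence $\{x_n\}$ converges R-linearly in norm. Its limit lies in $S$ by Theorem 4.4. ∎

For $\delta=1$ this contains [6, Theorem 5.3], and it removes the restriction $\theta<\min\{2\sigma\lambda_0,\,4\sqrt2\sigma\mu/L,\,1/7\}$ imposed there.

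## 6. Application to optimal control

As in [6, Section 6], consider minimizing a terminal cost $\phi(x(T))$ along a linear control system with continuous coefficients and a fixed initial state. The controls $u\in L_2([0,T],\mathbb R^m)$ take values in a compact box and form a set $U$. Let $\phi:\mathbb R^k\to\mathbb R$ be convex and continuously differentiable.

The terminal state has the form $x(T)=Gu+g$ with $G$ bounded and linear. Optimal controls exist by weak compactness. They are the solutions of (1) with $\mathcal C=U$ and the monotone operator $\mathcal Au=G^*\nabla\phi(Gu+g)$. The same description applies when the controls are restricted to be piecewise constant on a fixed finite mesh.

**Corollary 6.1.** *Apply Algorithm 1 with parameters satisfying (5).*

(i) *If $\nabla\phi$ is locally Lipschitz, the iterates converge weakly in $L_2$ to an optimal control.*

(ii) *For the problem on a fixed mesh, the iterates converge to an optimal control of that problem, with no Lipschitz condition on $\nabla\phi$.*

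(iii) *If in (ii) $\phi$ is a polynomial of degree at most two, the convergence is R-linear.*

*Proof.* The feasible set is bounded. In (i), $\mathcal A$ is Lipschitz on bounded sets, and in (ii) the space is finite-dimensional. So Theorem 4.4 applies in both cases. In (iii), $\mathcal A$ is affine and the feasible set is a box, so (EB) holds and Theorem 5.1 applies. ∎

Part (iii) covers the discretized control problems in [6, Examples 6.1–6.3]. Their operators have rank at most two, so they are not strongly monotone on meshes with more than two intervals, and [6, Theorem 5.3] does not apply to them.

## 7. Final remarks

Condition (5) describes exactly when Algorithm 1 converges on all solvable monotone Lipschitz problems. It also settles the inertia question of [6] within the family (3) with fixed $\delta\ge1$. Any $\theta<1$ can be used by taking $\delta>\frac{1+\theta}{2(1-\theta)}$, while $\theta=1$ fails for every $\delta$ and every choice of step sizes.

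The threshold for $\mu$ refers to the step size rule of Algorithm 1. We have not determined the largest admissible constant step for (3), and we do not claim that larger inertia always gives faster convergence. It also remains open whether Theorem 4.4 extends to uniformly continuous operators in infinite dimensions.
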